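# The Price of Robustness in Optimal Triggering of Linear Networked Control Systems with Zero-Order Hold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conflict between optimality and robustness of triggering policies is investigated. The plant is linear and discrete-time, has no pole on the unit circle, and is driven by a given stabilizing gain through a zero-order hold. A step costs $|x|^2$, a transmission costs an additional $c|x|^2$, and a policy is any function of the current and the last transmitted state. A threshold $R^\star\in[1,\infty]$ is attached to each loop. If $R<R^\star$, every policy whose cost is within a factor $R$ of the optimum from all initial states loses asymptotic stability under a constant model error that is exponentially small in $c$. For $R>1$, stabilizing value iteration matches the order of this exponent. If $R>R^\star$, then for almost every gain a single robust policy achieves the factor $R$ at all large prices. When all poles are unstable, $R^\star=\infty$ and the exponent is determined exactly. Finally, a second-order example is given in which an exponentially small error causes exponential divergence.

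## I. Introduction

In a networked control system, every transmitted measurement uses a shared resource, and a *triggering policy* decides which measurements are worth sending. Heydari [1] posed this decision as an optimal control problem. The controller is given, the policy is a function of the current and the last transmitted state, and over an infinite horizon each transmission is charged a price that vanishes at the origin. Stability under model errors is guaranteed in [1, Theorem 1] through a Lipschitz constant of the optimal value function. It is left open how large the tolerated error can be, and whether another policy of similar cost could tolerate more.

The related literature falls into three groups:

- a) Sufficient conditions for robustness are known for event-triggered loops [2] and for optimal feedback [3], [4]. The closest is [3], which gives mismatch bounds that are uniform in the horizon under cost controllability.
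- b) Particular designs have been shown to be fragile, including LQG [5], other optimal linear controllers [6], and predictive control [7]. For event triggers, small disturbances can destroy the minimum inter-event time [8].
- c) Lyapunov and value functions can require complicated representations [9]–[11].

These works give guarantees, or examples built for a given design or representation. They do not determine, for a given loop, the best margin available to *all* near-optimal triggering policies.

This study addresses that question for linear loops with a Zero-Order Hold (ZOH) and no pole on the unit circle. Let $c$ be the relative price of a transmission. Let $\mu(c,R)$ be the largest stability margin among policies of the above form whose cost is at most $R$ times the optimum from every initial state. A threshold $R^\star$, independent of $c$, is identified such that the following hold.

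1. If $1\le R<R^\star$, then $\mu(c,R)\le e^{-\kappa c}$ for some $\kappa>0$ and all large $c$.
2. For every $R>1$, the stabilizing value iteration of [1] gives $\mu(c,R)\ge e^{-O(c)}$. Below the threshold, no other design can therefore improve the order of its exponent.
3. If $R>R^\star$, then for almost every gain $\mu(c,R)$ is bounded away from zero, uniformly in $c$.
4. If all poles are unstable, then $\mu(c,R)=e^{-(\chi(R)+o(1))c}$ for every $R\ge1$, with an explicit $\chi(R)>0$.

The threshold is $1$ for stable plants. It is infinite whenever the rank of the feedback exceeds the number of stable poles. The fragility is caused by the scheduler alone, since the same loop with permanent transmission has a margin independent of $c$.

Some ideas are borrowed. Trapping an optimizing feedback with a small perturbation appears in [7]. The finite-horizon estimates are in the style of [12]–[14], and combining truncation with a Lipschitz bound is also the method of [3]. Lemma 2(b) is a linear form of the inclination argument of hyperbolic dynamics [15].

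Section II formulates the problem and Section III presents the idea on a scalar plant. Sections IV and V contain the lower bounds, and Sections VI and VII contain the matching designs. An example and concluding remarks follow. The longer proofs are in the Appendix.

## II. Problem Formulation

Consider the loop

$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad u_k=Kd_{k+1},\tag{1}$$

where $x_k\in\mathbb R^n$. If $v_k=1$ (*transmit*) then $d_{k+1}=x_k$, and if $v_k=0$ (*hold*) then $d_{k+1}=d_k$. The model error $w_k$ is zero in the *nominal* loop. With $y=(x,d)$ and $A_K=A+BK$, the nominal modes are

$$F_0y=(Ax+BKd,\ d),\qquad F_1y=(A_Kx,\ x).$$

**Assumption 1.** The matrix $A_K$ is Schur stable, $A$ has no eigenvalue on the unit circle, and $BK\ne0$.

This assumption holds throughout. For a *price* $c>0$, the cost is

$$J_c=\sum_{k\ge0}U_c(x_k,v_k),\qquad U_c(x,v)=(1+cv)|x|^2 .\tag{2}$$

This is the infinite-horizon cost of [1] with a scheduling weight proportional to the state cost. Any positive definite weight $x^TQx$ reduces to (2) by a change of coordinates.

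A *schedule* is a sequence $(v_k)$, and a *policy* is an arbitrary map $\pi:\mathbb R^{2n}\to\{0,1\}$. Let $J_c^\pi(y)$ be the nominal cost of $\pi$ from $y$, and let $V_c(y)$ be the infimum of the nominal cost over all schedules. A policy that is greedy with respect to $V_c$ attains this infimum.

**Definition 1.** A policy is *$R$-optimal* if $J_c^\pi(y)\le RV_c(y)$ for all $y$.

**Definition 2.** A policy *tolerates* $\varepsilon\ge0$ if $\sum_k|x_k|^2$ is bounded by a fixed multiple of $|y_0|^2$ along all trajectories of (1) with

$$|w_k|\le\varepsilon\,(|x_k|+|Bu_k|).\tag{3}$$

Its *margin* is the supremum of such $\varepsilon$. The supremum of the margins of all $R$-optimal policies is $\mu(c,R)$.

The following notation is used:

$$H=\sum_{k\ge0}(A_K^k)^TA_K^k,\quad p=\|H\|,\quad \gamma=(1+c)p,\quad L=\max_v\|F_v\|\ge1 .$$

Permanent transmission costs $(1+c)x^THx$. Hence $|x|^2\le V_c(y)\le\gamma|x|^2$, and permanent transmission is $\gamma$-optimal. Every margin is at most $1+L$, because an error of that size can enforce $x_{k+1}=x_k$.

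The stable and unstable subspaces of $A$ are $E^s$ and $E^u$, with spectral projections $P_s$ and $P_u$. Negative powers of $A$ are taken on $E^u$. The letter $C$ denotes constants independent of $c$. Fix $\lambda_0>1$ such that $\|A^tP_s\|+\|A^{-t}P_u\|\le C\lambda_0^{-t}$ for $t\ge0$.

The restriction to functions of $y$, which is the class used in [1], is essential. A scheduler with additional memory could compare each measurement with the model and transmit permanently after the first discrepancy.

## III. Basic Idea for the Lower Bound

Take $x_{k+1}=2x_k+u_k$ and $K=-2$. Permanent transmission stabilizes this loop for every true pole in $(1,3)$.

Start from $d=1/2$ and $x_0=1-2^{-T}$. Holding gives $x_k=1-2^{k-T}$, so the state reaches zero at time $T$, where a transmission is free. This plan costs at most $Tx_0^2$, whereas transmitting at once costs $(1+c)x_0^2$. If $RT<1+c$, every $R$-optimal policy must hold.

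Now let the true pole be $2+1/(2^T-1)$. Then holding gives $x_1=x_0$. The policy sees the same state again and holds forever. At $c=50$, the optimal policy is thus defeated by an error below $10^{-15}$.

In general, suppose that a policy holds at a state $y$ with $x\ne0$, and let $x^+=Ax+BKd$. Then $y$ is a closed-loop equilibrium for the plant matrix $A+\Delta$, where

$$\Delta=\frac{(x-x^+)x^T}{|x|^2},\qquad \|\Delta\|=\frac{|x^+-x|}{|x|}.\tag{4}$$

It remains to decide when near-optimality forces a hold at an almost stationary state.

## IV. Extension to General Linear Plants

Let $\Pi=(I-A)^{-1}BK$ and $\mathcal E=\operatorname{range}\Pi$. While $d$ is held, the nominal state is

$$x_t=\Pi d+A^t(x_0-\Pi d).\tag{5}$$

Thus $\mathcal E$ is the set of equilibria under held inputs. Two transmissions $\tau$ steps apart are related by $M_\tau=\Pi+A^\tau(I-\Pi)$, and $M_1=A_K$. The matrix $I-\Pi=(I-A)^{-1}(I-A_K)$ is invertible.

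Call a schedule *terminating* if $v_k=1$ for all large $k$. Let $W(y)$ be the infimum of $\sum_kv_k|x_k|^2$ over terminating schedules, and let $G(x)$ be the same infimum with $v_0=1$. Equivalently, $G(x)$ is the infimum of $\sum_j|\xi_j|^2$ over the *chains* $\xi_0=x$, $\xi_{j+1}=M_{\tau_j}\xi_j$ with $\tau_j\ge1$.

Both $W$ and $G$ are infima of quadratic forms, so they are upper semicontinuous. They satisfy $|x|^2\le G(x)\le p|x|^2$ and

$$G(x)=|x|^2+W(F_1y),\qquad W(y)=\inf_{t\ge0}G\big(\Pi d+A^t(x-\Pi d)\big).\tag{6}$$

Let $G_c(x)=U_c(x,1)+V_c(F_1y)$ be the least cost of a schedule that starts with a transmission. A schedule of finite cost has $x_k\to0$, so it can be made terminating at an arbitrarily small extra cost. Therefore

$$V_c\ge cW,\qquad G_c\ge cG,\qquad \limsup_{c\to\infty,\ x'\to x}G_c(x')/c\le G(x),\tag{7}$$

where the last relation follows by fixing a terminating schedule.

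**Definition 3.** With $\underline G(x)=\inf_{\eta\in E^u}G(x+\eta)$, the *threshold* of the loop is

$$R^\star=\sup_{\bar x\in\mathcal E\setminus\{0\}}\frac{G(\bar x)}{\underline G(\bar x)}\in[1,\infty].$$

It is the largest factor that can be saved by waiting for the state to drift away from an equilibrium. For a stable plant, $R^\star=1$. Since

$$\operatorname{dist}(x,E^u)^2\le\underline G(x)\le p\operatorname{dist}(x,E^u)^2,$$

one has $R^\star=\infty$ exactly when $\mathcal E\cap E^u\ne\{0\}$. This holds whenever $\operatorname{rank}BK>\dim E^s$.

**Theorem 1.**

*(a) Let $1\le R<R^\star$. There are $\kappa,c_1>0$ with the following property. For every $c\ge c_1$ and every policy that is $R$-optimal on some neighborhood of the origin, there is a constant matrix $\Delta$ with $\|\Delta\|\le e^{-\kappa c}$ such that the loop with plant matrix $A+\Delta$ has equilibria with $x\neq0$ arbitrarily close to the origin. In particular, $\mu(c,R)\le e^{-\kappa c}$.*

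*(b) If $R^\star=\infty$, there are $C,\kappa>0$ such that $\mu(c,R)\le Ce^{-\kappa c/R}$ for all $c>0$ and $R\ge1$.*

*Proof.* (a) Choose a unit vector $\bar x=\Pi d$, a vector $\eta\in E^u$, and $\beta>0$ such that

$$g:=R\big(G(\bar x+\eta)+2\beta\big)<G(\bar x).$$

Put $T=\lfloor\beta c\rfloor$, $\bar y=(\bar x,d)$ and $y^c=(\bar x+A^{-T}\eta,\ d)$. Holding for $T$ steps from $y^c$ leads to $\bar x+\eta$, at the cost $\sum_{j=1}^T|\bar x+A^{-j}\eta|^2=T+O(1)$. By (7),

$$V_c(y^c)\le c\big(\beta+G(\bar x+\eta)+o(1)\big).\tag{8}$$

Hence $RV_c(y^c)\le gc$ for large $c$. Fix $\delta,\theta>0$ with $g+p\delta<G(\bar x)$ and $\theta\ln L<\beta\ln\lambda_0$, and let $N=\lfloor\theta c\rfloor$.

*Claim.* There is $\kappa>0$ such that, for large $c$, every decision sequence from $y^c$ with $\sum_{k\le N}U_c(x_k,v_k)\le gc$ has an index $k<N$ with

$$v_k=0,\qquad x_k\ne0,\qquad |x_{k+1}-x_k|\le e^{-\kappa c}|x_k|.$$

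First, $|x_t|^2>\delta$ for all $t\le N$. Suppose this fails at $t$, and apply $v_0,\dots,v_{t-1},1,1,\dots$ from $\bar y$. Up to time $t$ the two trajectories differ by at most $L^N|A^{-T}\eta|$. The triangle inequality gives

$$\sqrt{W(\bar y)}\le\sqrt{g+p\delta}+\sqrt{N+p}\;L^N|A^{-T}\eta| .$$

The last term tends to zero by the choice of $\theta$, while $W(\bar y)=G(\bar x)$ by (6). This is a contradiction for large $c$.

Consequently at most $g/\delta$ of the decisions are transmissions. Among $v_0,\dots,v_{N-1}$ there is therefore a run of $\ell\ge(N-g/\delta)/(1+g/\delta)$ consecutive holds. Along this run the increments $x_{k+1}-x_k$ are propagated by $A$, and their norms are at most $2\sqrt{gc}$. Estimate the stable part of the middle increment from the start of the run, and its unstable part from the end. The middle increment then has norm at most $C\sqrt c\,\lambda_0^{-\ell/2}$. Since $\ell$ is at least a fixed multiple of $c$ and $|x_k|^2>\delta$, the claim follows.

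Now run the policy from $sy^c$ with $s\downarrow0$. One sequence $v_0,\dots,v_N$ occurs for arbitrarily small $s$, and by homogeneity it satisfies the hypothesis of the claim. For these $s$ the policy holds at $sy_k$, where $k$ is the index given by the claim. The matrix (4) is the same for all of these states.

(b) Take a unit vector $\bar x=\Pi d\in E^u$ and let $y=(\bar x-A^{-T}\bar x,\ d)$. Holding for $T\geq 1$ steps leads to $x=0$, so $V_c(y)\le C_1T$ with $C_1$ independent of $c$ and $T$. Choose $T=\lfloor c/(5C_1R)\rfloor$. If $T$ exceeds a fixed constant, then $|x|\ge1/2$, and transmitting costs at least $c/4>RV_c(y)$. Every $R$-optimal policy then holds at $y$, and (4) gives $\|\Delta\|\le C\lambda_0^{-T}$. For smaller $T$, use $\mu\le1+L$. ∎

## V. Extension to Nonlinear Plants and Function Approximators

Theorem 1(a) is local, so it passes to smooth nonlinear loops.

**Corollary 1.** *Let the plant $f(x,u)$ and the controller $h(x)$ be $C^1$ and vanish at the origin, with Jacobians $A,B,K$ there satisfying Assumption 1. Use ZOH and the cost (2), and let $R,\kappa,c$ be as in Theorem 1(a). Suppose a policy is $R$-optimal near the origin for the nonlinear loop. Then every neighborhood of the origin contains a state with $x\ne0$ that becomes a closed-loop equilibrium when a term $\Delta x$ with $\|\Delta\|\le2e^{-\kappa c}$ is added to $f$. The matrix $\Delta$ may depend on the neighborhood.*

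*Proof.* Fix $c$. Under any finite decision sequence, the trajectory from $sy^c$, divided by $s$, converges to the linear trajectory as $s\to0$. Near the origin, permanent transmission costs $O(|x|^2)$. Hence the nonlinear optimal cost from $sy^c$ is at most $s^2(V_c(y^c)+o(1))$. A decision sequence that the policy uses for arbitrarily small $s$ therefore satisfies the hypothesis of the claim in the linear loop. Apply (4) with $x^+=f(x,h(d))$ at the resulting index. ∎

The next result concerns the approximation of the value function, for which polynomials are used in [1]. With $\alpha=0$, it also shows that the Lipschitz constant in [1, Theorem 1] is exponentially large whenever $R^\star>1$.

**Corollary 2.** *In the linear loop, let $0\le\alpha<1$ and $(1+\alpha)/(1-\alpha)<R^\star$. There is $\kappa'>0$ such that, for large $c$, every $\hat V$ with $|\hat V-V_c|\le\alpha V_c$ on the unit ball has Lipschitz constant at least $e^{\kappa'c}$ there. If $\hat V$ is a polynomial, its degree is at least $e^{\kappa'c}$.*

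*Proof.* Use the points $\bar y$ and $y^c$ of Theorem 1(a) for $R=(1+\alpha)/(1-\alpha)$. Fix $s>0$ that scales them into the ball of radius $1/2$. Since $V_c(\bar y)\ge cG(\bar x)$ and $RV_c(y^c)\le gc$,

$$\hat V(s\bar y)-\hat V(sy^c)\ge s^2(1-\alpha)\big(G(\bar x)-g\big)c .$$

The two points are at distance $O(\lambda_0^{-\beta c})$, which proves the first assertion. The chord of the unit ball through them has length at least one, and $|\hat V|\le2\gamma$ on it. By Markov's inequality, a polynomial of degree $D$ then has slope at most $4\gamma D^2$ along the chord. This proves the second assertion. ∎

## VI. Robustness Analysis of Stabilizing Value Iteration

Start value iteration from the cost of permanent transmission:

$$V_c^0(y)=(1+c)x^THx,\qquad V_c^{i+1}(y)=\min_v\big(U_c(x,v)+V_c^i(F_vy)\big).\tag{9}$$

Let $\pi_c^i(y)$ be a minimizer in (9). These are the policies of the stabilizing action-dependent value iteration of [1].

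The function $V_c^i$ is the least cost among schedules with $v_k=1$ for all $k\ge i$, so it is non-increasing in $i$. Summing (9) along a trajectory then shows that $\pi^i_c$ costs at most $V_c^{i+1}$. Moreover, a schedule of cost $J$ has $|x_k|^2\le J/(i+1)$ for some $k\le i$, and it can be switched to permanent transmission at that time. Hence

$$J_c^{\pi_c^i}\le V_c^{i+1}\le V_c^i\le\Big(1+\frac{\gamma}{i+1}\Big)V_c .\tag{10}$$

**Lemma 1.** *Let $\varepsilon_i=\big(24\gamma^{3/2}\sqrt{i+1}\,L^{i+1}\big)^{-1}$. Suppose that $V_c^i(F_vy)\le V_c^i(y)-|x|^2/2$. Then every successor $y^+$ of $y$ under the decision $v$ and an error (3) with $\varepsilon\le\varepsilon_i$ satisfies*

$$\sqrt{V_c^i(y^+)}\le\sqrt{V_c^i(y)}-\frac{|x|}{8\sqrt\gamma}.$$

*In particular, $\pi_c^i$ tolerates $\varepsilon_i$.*

*Proof.* The function $\sqrt{V_c^i}$ is a minimum of seminorms, each at most $\sqrt{\gamma(i+1)}\,L^i|y|$. It is therefore Lipschitz with constant $\sqrt{\gamma(i+1)}\,L^i$. Since $V_c^i(y)\le\gamma|x|^2$, the nominal step decreases it by at least $|x|/(4\sqrt\gamma)$.

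Also $|Ax+Bu|^2\le V_c^i(F_vy)\le\gamma|x|^2$, so $|w|\le3L\sqrt\gamma\,\varepsilon_i|x|$. The error thus adds at most $|x|/(8\sqrt\gamma)$. The policy $\pi_c^i$ meets the hypothesis at every state, and summation gives $\sum_k|x_k|\le8\gamma|x_0|$. ∎

**Theorem 2.** *Let $R>1$, $c'=2c/(R+1)$ and $N=\big\lceil p\big(1+2(1+c)/(R-1)\big)\big\rceil$. Then $\pi_{c'}^{N-1}$ is $R$-optimal at the price $c$, and*

$$\mu(c,R)\ge\frac1{24N^2L^N}.$$

*Proof.* With $\gamma'=(1+c')p$, one has $N\ge\gamma'(R+1)/(R-1)$. Since $U_{c'}\le U_c\le\frac{R+1}2U_{c'}$, inequality (10) bounds the cost of the policy by $\frac{R+1}{2}\big(1+\frac{R-1}{R+1}\big)V_c=RV_c$. The margin follows from Lemma 1 and $\gamma'\le N$. ∎

Theorems 1 and 2 give $\ln(1/\mu(c,R))=\Theta(c)$ for every fixed $R\in(1,R^\star)$. If $R^\star=\infty$, they give the uniform law

$$e^{-C(1+c/R)}\le\mu(c,R)\le Ce^{-\kappa c/R}\qquad(R\ge2,\ c>0).$$

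In such loops, a margin independent of the price requires $R$ of order $c$. Up to a constant, this is the ratio that permanent transmission already guarantees.

A finite threshold is sharp under a transversality condition.

**Assumption 2.** For every finite product $M$ of the matrices $M_\tau$, including $M=I$, the restriction of $P_u(I-\Pi)M$ to $E^u$ is invertible.

For fixed $(A,B)$, this holds for almost every $K$. Indeed, each of the countably many determinants is a polynomial in $K$. At $K=0$ it is the determinant of a power of $A|_{E^u}$, which is nonzero.

**Theorem 3.** *Let Assumption 2 hold and let $R>R^\star$. There is an integer $N$ such that the single policy $\pi_N^N$, which has a positive margin, is $R$-optimal at every price $c\ge N$. Consequently $\inf_{c>0}\mu(c,R)>0$.*

The proof is in the Appendix. Thus, for almost every gain, $R^\star$ is the infimum of the ratios that are compatible with a margin independent of the price.

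## VII. The Exact Exponent for Fully Unstable Plants

Suppose that all eigenvalues of $A$ lie outside the unit circle. For each eigenvalue modulus $\lambda$, let $E_\lambda$ be the real spectral subspace of the eigenvalues of modulus at least $\lambda$. Define

$$\chi(R)=\sup\Big(\frac{G(\bar x)}R-G(\bar x+\eta)\Big)\ln\lambda,\tag{11}$$

where the supremum is over these $\lambda$, the unit vectors $\bar x\in\mathcal E$, and $\eta\in E_\lambda$. Taking the smallest $\lambda$ and $\eta=-\bar x$ shows that $\chi(R)>0$.

**Theorem 4.** *If all eigenvalues of $A$ lie outside the unit circle, then for every $R\ge1$,*

$$\lim_{c\to\infty}\frac1c\ln\frac1{\mu(c,R)}=\chi(R).$$

*Moreover, every optimal policy has margin $e^{-(\chi(1)+o(1))c}$.*

The proof is in the Appendix and does not use Assumption 2. If all eigenvalues have the same modulus $\lambda$, then

$$\chi(R)=\frac{\ln\lambda}{R}\max_{\bar x\in\mathcal E,\ |\bar x|=1}G(\bar x).$$

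For the loop of Section III, this gives $\mu(c,R)=2^{-(1+o(1))c/R}$.

## VIII. Numerical Example

In Theorem 1 the loop stops transmitting at special states. One might hope to cure this by initializing with $d_0=x_0$, or by forcing a transmission after a timeout. The following example shows that neither suffices in general. Write $x=(s,z)$ and take

$$A=\begin{bmatrix}0.25&0\\0&1.25\end{bmatrix},\qquad B=I,\qquad K=\begin{bmatrix}-1.2&-3.8\\0&-1.25\end{bmatrix}.$$

Let $T=\lfloor c/10\rfloor$ and $\epsilon=\frac2{39}(4/5)^T$. The true plant has the linear time-invariant error $w=\big(0,\ \epsilon(9s+u^{(1)})\big)$, where $u^{(1)}$ is the first input.

**Theorem 5.** *Let $c$ be sufficiently large, and apply any $1.05$-optimal policy to this true plant. Start from $d_0=x_0$ with $s_0\neq0$ and $2.06\le z_0/s_0\le2.09$. Then the policy transmits at every odd time, and $|x_{2j+1}|\ge1.4375^j|s_0|$ for all $j\ge0$.*

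The proof is in the Appendix. After each transmission, the error makes a cheap future transmission appear to be available, so the policy holds. One step later the error removes this opportunity, and the policy transmits. Transmitting every second step is unstable for this loop. Neither the cone of initial states nor the guaranteed rate of divergence depends on $c$.

## IX. Conclusions

For linear ZOH loops without poles on the unit circle, and for almost every gain, one number separates the cost ratios that force exponentially small margins from those that allow a fixed margin. Stabilizing value iteration attains the best order of the exponent for $1<R<R^\star$ and a fixed margin for $R>R^\star$. Both plants simulated in [1] have fully unstable linearizations, so Corollary 1 applies to them under ZOH and the cost (2) at large prices. The simulations in [1] use small prices and do not conflict with these results.

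Several questions are not settled here. They include the case $R=R^\star$, the exact exponent when stable and unstable poles coexist, and whether $R^\star>1$ for almost every unstable loop. Poles on the unit circle and other hold schemes also remain to be studied.

## Appendix

Equation (5) gives the following limit rule.

(★) Suppose $y^\nu\to y=(x,d)$, $t_\nu\to\infty$, and the plant states reached from $y^\nu$ after $t_\nu$ holds converge to $\xi$. Then $P_u(x-\Pi d)=0$ and $\xi\in\Pi d+E^u$.

Accordingly, a *relaxed chain* is a sequence $(\xi_j)$ in which each step is either regular, meaning $\xi_{j+1}=M_\tau\xi_j$ for some $\tau$, or a *jump*, meaning

$$P_u(I-\Pi)\xi_j=0,\qquad \xi_{j+1}\in\Pi\xi_j+E^u .$$

Its cost is $\sum_j|\xi_j|^2$.

**Lemma 2.**

*(a) If $x^\nu\to x$, some relaxed chain from $x$ has cost at most $\liminf G(x^\nu)$.*

*(b) Under Assumption 2, every relaxed chain from $x$ has cost at least $\underline G(x)$.*

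*(c) Under Assumption 2, if $R^\star<\infty$ and $y^\nu\to y$, then $W(y)\le R^\star\liminf W(y^\nu)$.*

*Proof.* (a) Pass to a subsequence realizing the lower limit, and take chains from $x^\nu$ of cost at most $G(x^\nu)+1/\nu$. Their terms are bounded. By a diagonal argument, assume that each $\xi_j^\nu$ converges and that each $\tau_j^\nu$ is eventually constant or tends to infinity. The limit is a relaxed chain by (★), and Fatou's lemma bounds its cost.

(b) A relaxed chain of finite cost tends to zero. Replacing a late tail by steps with $\tau=1$ adds arbitrarily little cost. It therefore suffices to treat chains with finitely many jumps, by induction on their number. The case without jumps is clear.

Let the first jump start at $\xi_j=M\xi_0$, and let $S$ be the restriction of $P_u(I-\Pi)M$ to $E^u$. For $\eta\in E^u$, put

$$\zeta_\tau=\xi_0+S^{-1}A^{-\tau}\eta\in\xi_0+E^u .$$

Then $A^\tau P_u(I-\Pi)M\zeta_\tau=\eta$. As $\tau\to\infty$, one has $\zeta_\tau\to\xi_0$ and $M_\tau M\zeta_\tau\to\Pi\xi_j+\eta$. Upper semicontinuity of $G$ gives

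$$\underline G(\xi_0)\le\limsup_\tau G(\zeta_\tau)\le\sum_{i\le j}|\xi_i|^2+G(\Pi\xi_j+\eta).$$

The infimum of the last term over $\eta$ is $\underline G(\xi_{j+1})$. By induction, this is at most the cost of the remaining chain.

(c) First, $G(\xi_0)$ is at most $R^\star$ times the cost of any relaxed chain from $\xi_0$. This is clear without jumps. If the first jump starts at $\xi_j$, then $M_\tau\xi_j\to\Pi\xi_j$, so

$$G(\xi_0)\le\sum_{i\le j}|\xi_i|^2+G(\Pi\xi_j)\le\sum_{i\le j}|\xi_i|^2+R^\star\underline G(\xi_{j+1}),$$

and (b) applies to the last term.

Next, choose $t_\nu$ attaining the infimum in (6) for $y^\nu$ within $1/\nu$, and let $\xi^\nu$ be the plant state reached. Along a subsequence, $\xi^\nu\to\xi$ and $G(\xi^\nu)\to\omega:=\liminf W(y^\nu)$, and $t_\nu$ is constant or tends to infinity. If $t_\nu$ is constant, (a) and the preceding paragraph give $W(y)\le G(\xi)\le R^\star\omega$. Otherwise (★) shows that holding from $y$ converges to $\Pi d$. Then (a) and (b) give

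$$W(y)\le G(\Pi d)\le R^\star\underline G(\Pi d)=R^\star\underline G(\xi)\le R^\star\omega .\qquad∎$$

***Proof of Theorem 3.*** The function $\Phi_N=V_N^N/N$ is the minimum of $\sum_k(1/N+v_k)|x_k|^2$ over schedules with $v_k=1$ for $k\ge N$. These functions are continuous and decrease pointwise to $W$.

For every $\delta>0$ and all large $N$,

$$\Phi_N(y)\le R^\star W(y)+\delta|y|^2\quad\text{for all }y.\tag{12}$$

Otherwise, by homogeneity, unit vectors $y^N$ violate (12) along a subsequence and converge to some $y$. For each fixed $N_0$, continuity and Lemma 2(c) then give

$$\Phi_{N_0}(y)\ge R^\star\liminf W(y^N)+\delta\ge W(y)+\delta,$$

which is impossible for large $N_0$.

Let $\pi=\pi_N^N$ and $\Psi=V_N^{N+1}/N\le\Phi_N$. For $c\ge N$ one has $U_c/c\le U_N/N$, so $J_c^\pi\le c\Psi$ by (10). For small $\delta$ and large $N$, two inequalities hold.

*(i) $\Psi(y)\le RG(x)$ for all $y$.* By (9), (12) and (6),

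$$\Psi(y)\le(1+1/N)|x|^2+\Phi_N(F_1y)\le(R^\star+1/N+\delta L^2)\,G(x).$$

*(ii) $\Psi(y)\le RW(y)$ wherever $\pi$ transmits.* If $W(y)=G(x)$, use (i). Otherwise some $t\ge1$ in (5) gives $|x_t|^2\le G(x_t)<G(x)\le p|x|^2$. Now

$$x_t-x=(I-A^t)(\Pi d-x),$$

and $\sup_{t\ge1}\|(I-A^t)^{-1}\|<\infty$ by Assumption 1. Hence $|\Pi d|\le C|x|$. Both $\Phi_N$ and $W$ depend on $d$ only through $\Pi d$. Applying (12) with the shortest $d$ that has this image gives $\Psi(y)\le R^\star W(y)+C\delta|x|^2$, with $C$ independent of $N$ and $\delta$. Since $\pi$ transmits, $|x|^2\le\Psi(y)$, and (ii) follows.

Compare $\pi$ with any schedule from the same initial state. If neither ever transmits, their costs agree. Otherwise their trajectories and costs agree until the first time $t$ at which one of them transmits. From then on, $\pi$ pays at most $c\Psi(y_t)$.

If the schedule transmits at $t$, it pays at least $cG(x_t)$, and (i) applies. If $\pi$ transmits at $t$, the schedule pays at least $cW(y_t)$, and (ii) applies. Thus $\pi$ is $R$-optimal for all $c\ge N$. Its margin is positive by Lemma 1, and Theorem 2 covers the prices $c<N$. ∎

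***Proof of Theorem 4.*** Here $P_u=I$ and $I-\Pi$ is invertible, so a jump can start only at zero. A relaxed chain that is kept at zero after its first zero is thus an ordinary chain of no greater cost. By Lemma 2(a), $G$ is lower semicontinuous, and hence continuous.

*Step 1: upper bound on the margin.* Take $\lambda,\bar x,\eta$ as in (11) and $0<\beta<G(\bar x)/R-G(\bar x+\eta)$. Define $T$ and $y^c$ as in Theorem 1(a). Transmitting at $y^c$ costs at least $c(G(\bar x)-o(1))$, which exceeds $RV_c(y^c)$ for large $c$ by (8). Every $R$-optimal policy therefore holds at $y^c$. By (4),

$$\mu(c,R)\le C|A^{-T}\eta|\le\lambda^{-\beta c+o(c)}.$$

The lower limit in the theorem is thus at least $\chi(R)$.

*Step 2: a region where the optimal policy is robust.* Write $\tilde x=x-\Pi d$. Choose a norm with $\|A\xi\|_*\ge a\|\xi\|_*$ for some $a>1$. Let

$$\mathcal D=\{y:\|\tilde x\|_*\ge r_0|\Pi d|\},$$

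where $r_0>0$ is so small that $(x,x)\in\mathcal D$ for all $x$. A hold maps $\tilde x$ to $A\tilde x$, and $F_1(x,d)=F_0(x,x)$. Hence $\mathcal D$ is nominally invariant, and every transmission leads into it.

On $\mathcal D$, both $|x|$ and $|\Pi d|$ are at most $C\|\tilde x\|_*$. So there is $\tau_0$, independent of $c$, such that $t\ge\tau_0$ holds from a state in $\mathcal D$ with $x\neq0$ give $|x_t|^2>p|x|^2$. Waiting this long is worse than permanent transmission. An optimal trajectory in $\mathcal D$ therefore transmits at least once every $\tau_0$ steps, unless it has reached $x=0$.

Each transmission multiplies $V_c$ by at most $1-1/p$, because $(1+c)|x|^2\ge V_c(y)/p$. Switching to permanent transmission at the $(j+1)$-th transmission thus adds at most $p\gamma(1-1/p)^j|x_0|^2$ to the cost. Consequently, for some $i=O(\ln c)$,

$$V_c\le V_c^i\le V_c+|x|^2/(4\gamma)\quad\text{on }\mathcal D.\tag{13}$$

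This has two consequences. First, an optimal decision $v$ at $y\in\mathcal D$ has $|x^+|^2\le\gamma|x|^2$, so $V_c^i(F_vy)\le V_c^i(y)-\frac34|x|^2$. Lemma 1 therefore applies on $\mathcal D$, with $\varepsilon_i\ge c^{-C}$.

Second, $(1+c)|x|^2+V_c^i(F_1y)$ lies between $G_c(x)$ and $G_c(x)+|x|^2/4$. On bounded sets, it is Lipschitz with a constant polynomial in $c$. Hence, for a suitable $C$ and large $c$,

$$G_c(x)\le G_c(x')+\tfrac12\quad\text{if }|x|,|x'|\le1.1\text{ and }|x-x'|\le c^{-C}.\tag{14}$$

*Step 3: transmitting in a thin cone is affordable.* Fix $\chi'>\chi(R)$ and let

$$\mathcal C=\{y:\|\tilde x\|_*<e^{-\chi'c}|\Pi d|\}.$$

For large $c$, every $y_0\in\mathcal C$ and every $t\ge1$, the trajectory (5) satisfies

$$G_c(x_0)<R\Big(\sum_{k<t}|x_k|^2+G_c(x_t)\Big).\tag{15}$$

Suppose that (15) fails along a sequence $c\to\infty$, normalized by $|\Pi d|=1$. Then $(1+c)|x_t|^2\le\gamma|x_0|^2$, so $\tilde x_t$ is bounded. Since $\tilde x_k=A^{k-t}\tilde x_t$, the sum in (15) equals $t+O(1)$, and $t=O(c)$. Pass to a subsequence with $t/c\to\beta$, $\Pi d\to\bar x$ and $\tilde x_t\to\eta$. By (7) and continuity of $G$,

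$$\beta\le G(\bar x)/R-G(\bar x+\eta).\tag{16}$$

If $\beta=0$, then $|x_t-x_0|$ is exponentially small in $c$. As $|x_0|\to1$, (14) implies (15), a contradiction.

If $\beta>0$, then $\eta\ne0$ by (16). Let $\lambda$ be the smallest modulus at which $\eta$ has a nonzero spectral component, so that $\eta\in E_\lambda$. The same component of $\tilde x_t=A^t\tilde x_0$ has norm at most $\lambda^{t+o(t)}e^{-\chi'c}$. Hence $\beta\ln\lambda\ge\chi'$, which contradicts (11) and (16).

Let $\pi$ transmit on $\mathcal C$ and follow an optimal policy elsewhere. Never transmitting from $\mathcal C$ has infinite cost, so (15) gives $G_c(x)\le RV_c(y)$ on $\mathcal C$. The complement of $\mathcal C$ is nominally invariant and contains $\mathcal D$. Thus $\pi$ is $R$-optimal. For $R=1$, the strict inequality (15) shows that every optimal policy has this form.

*Step 4: the margin of $\pi$.* Under (3), a hold gives $\tilde x^+=A\tilde x+w$ with $\|w\|_*\le C\varepsilon(\|\tilde x\|_*+|\Pi d|)$. Let $\varepsilon$ be a sufficiently small constant times $e^{-\chi'c}$. Then $\|\tilde x^+\|_*\ge\frac{1+a}2\|\tilde x\|_*$ outside $\mathcal C$.

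A transmission acts as a hold from $(x,x)\in\mathcal D$. Therefore $\mathcal D$ remains invariant under the error. Every trajectory enters it within $O(c)$ steps, during which $|y_k|\le C|y_0|$. Afterwards Lemma 1 applies, since $\varepsilon\le\varepsilon_i$ for large $c$. Hence $\pi$ tolerates $\varepsilon$. Letting $\chi'\downarrow\chi(R)$ completes the proof. ∎

***Proof of Theorem 5.*** In the nominal loop,

$$\Pi=\begin{bmatrix}-1.6&-\frac{76}{15}\\0&5\end{bmatrix},\qquad M_\tau=-\begin{bmatrix}1.6-2.6\cdot4^{-\tau}&\frac{76}{15}(1-4^{-\tau})\\0&4\cdot1.25^\tau-5\end{bmatrix}.$$

Let $g_0=1/(1-0.95^2)<10.26$. All entries of $M_\tau$ are nonpositive, and the upper left one is at most $-0.95$. Hence

$$G(s,z)\ge g_0s^2\quad\text{if }sz\ge0.\tag{17}$$

A relaxed chain from $(1,0)$ stays on $z=0$ until its first jump. Without a jump, it costs at least $g_0$. With a first jump from $\xi_j$, it costs at least $\sum_{i\le j}0.9025^i+2.56\cdot0.9025^j$. This expression increases with $j$ and equals $3.56$ at $j=0$. By Lemma 2(a) and homogeneity,

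$$\liminf_{x\to(-0.95,\,0)}G(x)\ge0.9025\cdot3.56>3.21.\tag{18}$$

In the true plant, a transmission at $(s,z)$ followed by a hold produces the states

$$x'=\big(-0.95s-3.8z,\ \ \epsilon(7.8s-3.8z)\big),$$

$$x''=\big(-1.4375s-4.75z,\ \ -(1.25+42.75\epsilon)z\big).$$

Let $Z=\{(s,z):s\ne0,\ 0\le z/s\le0.02\epsilon\}$. For large $c$, $x\in Z$ implies $x''\in Z$ and $|s''|\ge1.4375|s|$. Since $d_0=x_0$, the decision at time $0$ has no effect on the next state. The formula for $x'$ shows that $x_1\in Z$ and $|s_1|\ge|s_0|$. It remains to prove that the following two decisions are forced. By homogeneity of the costs, assume that the first coordinate of $d$ is $1$.

*The policy holds at $y=(x',x)$ for $x\in Z$.* The second coordinate of $x'-\Pi x$ lies in $7.8\epsilon\,[0.98,1]$, and $7.8\epsilon\cdot1.25^T=0.4$. So $T$ nominal holds cost $2.56T+O(1)$ and lead to $(-1.6,\zeta)+o(1)$ with $0.392\le\zeta\le0.4$. Permanent transmission from there costs $1+c$ times

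$$2.56+\zeta^2+g_0(1.52-3.8\zeta)^2+o(1)\le2.73+o(1).$$

Thus $V_c(y)\le2.99c$ for large $c$. Transmitting at once costs at least $3.21c$ by (18), and $3.21>1.05\cdot2.99$.

*The policy transmits at $(x_1,x_0)$, and at $(x'',x)$ for $x\in Z$.* In both cases the current plant state $(\hat s,\hat z)$ lies in $Z$ with $\hat s<0$, and both held inputs are nonpositive. Under further nominal holds, both coordinates stay nonpositive. The first row of $M_\tau$ shows that the first coordinate has modulus at least $1.08|\hat s|$ from the next step on.

By (17), any schedule that starts with a hold therefore costs at least $1.16\,g_0c\hat s^2$. Permanent transmission costs $(1+o(1))g_0c\hat s^2$, so a $1.05$-optimal policy must transmit.

The decisions alternate from time $1$ on, and the growth estimate follows by induction. ∎
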